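# The Price of Two-sided Credit Assignment in On-line Learning of Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Maass learn a rectangle in $\{1,\ldots,n\}^d$ with $O(d^2\log n)$ equivalence queries by running one binary search for each side. Their solution of the credit assignment problem is one-sided: a negative counterexample may leave open which search is at fault, but a positive counterexample does not. We study the following question:

*What does credit assignment cost when counterexamples of both signs are ambiguous?*

Throughout, the dimension is fixed, $n$ grows, hypotheses are rectangles, and computation time is unrestricted. Ambiguous positive counterexamples arise when an example is a bag of at most $k$ points, which counts as positive if it meets the rectangle. For all fixed $d,k\ge2$ we determine the resulting learning complexity up to a factor $O(\log n)$. Already for $k=2$ it is $\Omega(n^{d-1})$.

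Our main results concern rectangles anchored at the origin and certain restricted families of bags of at most two points. Here the complexity can be $n^{p/r+o(1)}$ for any integers $r\ge2$ and $p\ge3r^2$. Moreover, we construct such a class in dimension 8 whose complexity is at least $n^3e^{-O(\sqrt{\log n})}$ and yet $o(n^3)$, and hence is not of the order of any power of $n$. The adversary uses a construction of Behrend type. The analysis of the learner uses Szemerédi's regularity lemma.

## 1 Introduction

Write $[n]=\{1,\ldots,n\}$, and let $BOX_n^d$ consist of the empty set and all products of $d$ intervals of $[n]$. A *bag* is a nonempty finite set of points. Over a domain $X$ of bags, a rectangle $R$ defines the concept
$$\{b\in X\mid b\cap R\neq\emptyset\}.$$
We write $BOX^d_{n,k}$ for the class that arises from $BOX_n^d$ when $X$ consists of all bags of at most $k$ points of $[n]^d$. The case $k=1$ is ordinary learning of rectangles.

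We use the model of on-line learning with equivalence queries ([A1], [L]). The environment fixes a target in a class $\mathcal C$, and the learner proposes hypotheses from $\mathcal C$. Each wrong hypothesis is answered by a *positive counterexample* (PCE), which belongs only to the target, or by a *negative counterexample* (NCE), which belongs only to the hypothesis. The *learning complexity* $LC(\mathcal C)$ is the worst case number of counterexamples for the best deterministic learner. In our results, constants in asymptotic notation may depend on every parameter except $n$.

Chen and Maass [CM] proved $LC(BOX_n^d)=O(d^2\log n)$, and Auer [Au] proved the lower bound $\Omega(d^2\log n/\log d)$ for large $n$. The algorithm of [CM] searches separately for each of the $2d$ sides. An NCE shows that one of several sides lies too far out, but it does not show which one. This is the *credit assignment problem*. The algorithm blames all of these sides, and its searches are built to survive false NCE's. They never receive false PCE's.

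In their Section 4, Chen and Maass treat a union of two corner rectangles in the plane. There the blame for a PCE is ambiguous as well, and they still obtain a logarithmic bound. One may therefore hope that their method extends to two-sided ambiguity, at least when a PCE blames only two searches.

We show that there is no such extension, and we investigate the actual cost. In Section 2 we describe a credit assignment problem by a *blame scheme*, which lists the sets of searches that a single NCE or PCE can blame. Each scheme is equivalent to learning a rectangle anchored at the origin over a suitable domain of bags. Our results are the following.

1. If every NCE blames all $d$ searches, the complexity is $n^{d-\rho}$ up to a factor $O(\log n)$. Here $\rho$ is the least number of PCE blame sets that cover all searches (Theorem 3.1). We also determine $LC(BOX^d_{n,k})$ up to a factor $O(\log n)$ for all fixed $d,k\ge2$ (Theorem 3.2).
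2. The exponent need not be an integer, even when each PCE blames two searches. A scheme with ten searches has complexity $n^{5/2+o(1)}$, and every exponent $p/r$ with $r\ge2$ and $p\ge3r^2$ occurs (Theorem 5.1).
3. The complexity need not have the order of a power of $n$. For every $d\ge4$ there is a scheme with $2d$ searches, in which each PCE blames two of them, whose complexity is both $n^{d-1-o(1)}$ and $o(n^{d-1})$ (Theorem 6.1).

All these classes have polynomially many concepts, so the halving algorithm learns them with $O(\log n)$ arbitrary hypotheses. The polynomial cost comes from having to name a value for every side.

The closest earlier lower bounds hide the target on a diagonal. This idea occurs in [CM, Remark 4.4]. Dereniowski, Gordinowicz and Wróbel [DGW] use it for a search in $[n]^d$ where each answer gives a direction for every coordinate and at least one direction is correct. They obtain $\Theta(n^{d-1})$, and their lower bound is the case $\rho=1$ of ours in Theorem 3.1. Caulfield and Seshia [CS] study a different cost of modular learning, namely its growth with the number of factors in a cross product. Bags were introduced by Dietterich, Lathrop and Lozano-Pérez [DLL]. PAC learning of rectangles from bags is studied in [LT] and [ALS].

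Several of our tools are borrowed. Theorem 2.1 specializes the arguments behind approximate fingerprints [A2] and the strong consistency dimension [BCGS]. Ruzsa and Szemerédi [RS] first combined Behrend's construction [B] with the regularity lemma. Gowers and Janzer [GJ] prescribe inner products in order to construct graphs with $n^{d-1-o(1)}$ copies of $K_d$, no two of which share $d-1$ vertices. We need an ordered version of this construction for general graphs. For this we use orthogonal representations ([Lo], [MR]), in a way that resembles the work of Vrana and Christandl [VC] on tensors. The entropy bound in Section 5 is essentially an index coding bound of Blasiak, Kleinberg and Lubetzky [BKL].

## 2 Blame Schemes and their Width

A *blame scheme* $S=(I,\mathcal N,\mathcal P)$ consists of a finite set $I$ of *searches* and two families $\mathcal N,\mathcal P$ of nonempty subsets of $I$, each of which covers $I$. We call the members of these families *types*. A set that belongs to both families counts as two types. Vectors are compared coordinatewise. We write $t_A$ for the restriction of a vector $t$ to $A$, and $V_A=\{t_A\mid t\in V\}$.

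**Definition of the game for $S$:** The environment fixes $t\in[n]^I$. At each step the learner proposes some $h\in[n]^I$. If $h\ne t$, the environment gives a true answer of one of the following kinds:

- a type $A\in\mathcal N$, meaning that $t_i<h_i$ for some $i\in A$;
- a type $B\in\mathcal P$, meaning that $t_i>h_i$ for some $i\in B$.

Let $LC(S,n)$ be the worst case number of answers for the best learner.

The answer $A\in\mathcal N$ excludes the set $\{t\mid t_A\ge h_A\}$. The answer $B\in\mathcal P$ excludes $\{t\mid t_B\le h_B\}$. We call these sets the *cones* of type $A$ and $B$ with *apex* $h$. Every cone contains its apex. If $h$ lies in a cone $K$, then the cone of the same type with apex $h$ is contained in $K$.

A set $V\subseteq[n]^I$ is *closed* if its complement is a union of cones. Intersections of closed sets are closed. A down-set that depends only on the coordinates in some $A\in\mathcal N$ is closed. So is an up-set that depends only on the coordinates in some $B\in\mathcal P$.

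The *width* $w(S,n)$ is the largest number of minimal elements of $V_A$, or of maximal elements of $V_B$, over all closed $V$, all $A\in\mathcal N$ and all $B\in\mathcal P$. We will often use that an antichain in $[n]^j$ has at most $n^{j-1}$ elements.

**Theorem 2.1** *Let $s=|\mathcal N|+|\mathcal P|$ and $w=w(S,n)$. Then*
$$w-1\le LC(S,n)\le s\,w\,|I|\ln n.$$

**Proof:** For the lower bound, let $V$ be closed and assume that $V_A$ has $w$ minimal elements for some $A\in\mathcal N$. The case of a type in $\mathcal P$ is symmetric. For each minimal element choose one *witness* in $V$ that projects onto it.

The environment answers a hypothesis $h$ as follows. If $h\notin V$, then $h$ lies in a cone disjoint from $V$. The environment names the type of this cone, which excludes no witness. If $h\in V$, it names $A$. An excluded witness $t$ then satisfies $t_A\ge h_A$, and so $t_A=h_A$ by minimality. Each answer therefore excludes at most one witness. Some witness survives $w-1$ answers, and all of them are true for this target.

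For the upper bound, let $V$ be the set of targets not yet excluded. Call a cone *light* if it contains fewer than $|V|/(sw)$ points of $V$. We claim that the light cones do not cover $[n]^I$.

Otherwise take a cover with as few light cones as possible. Fix $A\in\mathcal N$, and let $U$ be the closed set left uncovered by the cones of the other types in this cover. For each minimal element of $U_A$ choose a cone of type $A$ in the cover whose projection contains it. These at most $w$ cones cover $U$. Hence the cover has at most $w$ cones of type $A$, and the same holds for each type in $\mathcal P$. But $sw$ light cones cannot cover $V$. This proves the claim.

The learner proposes a point $h$ that lies in no light cone. No cone with apex $h$ is light, so each answer multiplies $|V|$ by at most $1-1/(sw)$. Initially $|V|=n^{|I|}$, and the target is never excluded. ∎

We now identify the game with a learning problem for rectangles. For $t\in[n]^I$ let $R_t=\prod_{i\in I}\{0,\ldots,t_i\}$, and let $e_i$ be the $i$-th unit vector. The domain consists of the following bags of points from $\{0,\ldots,n+1\}^I$:

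- the bags $\{x\}$ where $x$ vanishes outside some $A\in\mathcal N$;
- the bags $\{x_ie_i\mid i\in B\}$ where $B\in\mathcal P$ and all $x_i\ge1$.

Let $\mathcal C(S,n)$ be the concept class that the rectangles $R_t$ define over this domain.

**Lemma 2.2** $LC(\mathcal C(S,n))=LC(S,n)$.

**Proof:** The bags $\{ae_i\}$ show that different vectors $t$ define different concepts. Consider a hypothesis $R_h$.

The answer $A\in\mathcal N$ excludes the same targets as the NCE $\{\sum_{i\in A}h_ie_i\}$. The answer $B\in\mathcal P$ excludes the same targets as the PCE $\{(h_i+1)e_i\mid i\in B\}$. This gives "$\ge$".

Conversely, the learner can derive a true answer from every counterexample. In an NCE it picks a point of $R_h$. This point is not in $R_t$, so any $A\in\mathcal N$ that contains its support is a true answer. A PCE $\{x_ie_i\mid i\in B\}$ yields the answer $B$. A PCE $\{x\}$ shows a coordinate with $h_i<x_i\le t_i$, and then any $B\in\mathcal P$ that contains $i$ is a true answer. ∎

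**Remark 2.3** If all members of $\mathcal P$ are singletons, then every closed set is closed under coordinatewise minima. Hence $w=1$ and $LC(S,n)=O(\log n)$. This is the situation of [CM, Section 3].

**Remark 2.4** For two corner rectangles, an NCE blames the two sides of one rectangle and a PCE blames one side of each. The corresponding scheme has $\mathcal N=\{\{1,2\},\{3,4\}\}$ and $\mathcal P=\{\{i,j\}\mid i\le2<j\}$. The inequalities
$$t_1+t_2\le n+1,\quad t_3+t_4\le n+1,\quad t_1+t_3\ge n+1,\quad t_2+t_4\ge n+1$$
define the closed set $\{(a,n+1-a,n+1-a,a)\mid a\in[n]\}$, so $w\ge n$. Thus the logarithmic bound of [CM, Theorem 4.1] cannot be derived from this pattern of blame alone.

## 3 The Exponent for Learning Rectangles from Bags

We first keep the radical treatment of NCE's and allow arbitrary ambiguity of PCE's.

**Theorem 3.1** *Let $S=(I,\{I\},\mathcal P)$ with $|I|=d$, and let $\rho$ be the least number of members of $\mathcal P$ that cover $I$. Then $LC(S,n)$ is $\Omega(n^{d-\rho})$ and $O(n^{d-\rho}\log n)$.*

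**Proof:** By Theorem 2.1 it suffices to show $w(S,n)=\Theta(n^{d-\rho})$.

Partition $I$ into nonempty sets $I_1,\ldots,I_\rho$, each contained in a member of $\mathcal P$. The inequalities $\sum_{i\in I_j}t_i\ge n$ for $j=1,\ldots,\rho$ define a closed set. Every point that satisfies all of them with equality is minimal. There are $\prod_j\binom{n-1}{|I_j|-1}=\Omega(n^{d-\rho})$ such points.

For the upper bound let $V$ be closed. For $B\in\mathcal P$, the set $V_B$ has at most $n^{|B|-1}\le n^{d-\rho}$ maximal elements, because $\rho\le1+d-|B|$. It remains to count the minimal elements of $V$.

Write $V=D\cap\bigcap_{B\in\mathcal P}U_B$, where $D$ is a down-set and $U_B$ is an up-set that depends only on the coordinates in $B$. Let $t$ be minimal in $V$. For each $i$ there is a set $B(i)\in\mathcal P$ containing $i$ such that $t_i$ is the least value that $U_{B(i)}$ permits, given the other coordinates. Indeed, if $t_i=1$ then any $B\ni i$ will do. Otherwise $t-e_i$ lies in $D$, and so it must lie outside some $U_B$ with $i\in B$. Thus $t_i$ is determined by $B(i)$ and $t_{B(i)\setminus\{i\}}$.

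Fix the map $i\mapsto B(i)$, for which there are at most $|\mathcal P|^d$ choices. Choose indices $i_1,i_2,\ldots$ with
$$i_b\notin B(i_1)\cup\cdots\cup B(i_{b-1})$$
until these sets cover $I$. This yields $q\ge\rho$ indices, and $B(i_a)$ contains no $i_b$ with $b>a$. The other $d-q$ coordinates therefore determine $t_{i_1}$, then $t_{i_2}$, and so on. Hence $V$ has at most $|\mathcal P|^dn^{d-\rho}$ minimal elements. ∎

For general rectangles an NCE blames only one side in each dimension, and the exponent is different.

**Theorem 3.2** *Fix $d,k\ge2$ and set*
$$e(d,k)=\begin{cases}\max(d,k)-1&\text{if }k\le2d-2,\\ 2d-3&\text{if }k=2d-1,\\ 2d-2&\text{if }k\ge2d.\end{cases}$$
*Then $LC(BOX_{n,k}^d)$ is $\Omega(n^{e(d,k)})$ and $O(n^{e(d,k)}\log n)$.*

For the proof we use the scheme $S_{d,k}$ whose searches are the sides $j+$ and $j-$ for $j\in[d]$. The family $\mathcal N$ consists of the sets with exactly one side from each dimension. The family $\mathcal P$ consists of all nonempty sets of at most $k$ sides.

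**Lemma 3.3** $w(S_{d,k},n)=\Theta(n^{e(d,k)})$.

**Proof:** Let $V$ be closed. The antichain bound gives $n^{d-1}$ for each type in $\mathcal N$, and $n^{|B|-1}$ for $B\in\mathcal P$. For the upper bound it remains to improve the latter to $n^{|B|-2}$ when $|B|\ge2d-1$.

Such a set $B$ contains two opposite sides $p,q$, and it misses at most one side $z$. Let $t,t'\in V$ agree on $B\setminus\{p,q\}$. Form $t''$ by taking the larger of the two values at $p$ and at $q$, and the smaller one at $z$ if $z$ exists.

Then $t''\ge t$ or $t''\ge t'$. Each $A\in\mathcal N$ contains only one of $p,q$, so also $t''_A\le t_A$ or $t''_A\le t'_A$. Hence every cone that contains $t''$ contains $t$ or $t'$, and therefore $t''\in V$. It follows that $V_B$ has at most one maximal element for each assignment to $B\setminus\{p,q\}$.

Three closed sets give the lower bound.

a) Require $t_{j+}+t_{j-}\ge n+1$ for all $j$, and $\sum_jt_{j-}\le n$. The projection onto the sides $j+$ is given by $\sum_j(n+1-t_{j+})\le n$. It has $\Omega(n^{d-1})$ minimal elements.

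b) Let $B$ consist of $\min(k,2d-2)$ sides from the dimensions $2,\ldots,d$. Split it by sign into $B^+$ and $B^-$. Require
$$t_{1+}+\sum_{i\in B^+}t_i\le n,\qquad t_{1-}+\sum_{i\in B^-}t_i\le n,\qquad t_{1+}+t_{1-}\ge n+1.$$
The projection onto $B$ is given by $\sum_{i\in B}t_i\le n-1$. It has $\Omega(n^{|B|-1})$ maximal elements.

c) If $k\ge2d$, require $\sum_jt_{j+}\le n$ and $\sum_jt_{j-}\le n$. This set has $\Omega(n^{2d-2})$ maximal elements. ∎

**Proof of Theorem 3.2:** For $u\in[n]^d$ let
$$R(u,h)=[n]^d\cap\prod_{j=1}^d\{u_j-h_{j-}+1,\ldots,u_j+h_{j+}-1\}.$$

The learner first proposes the empty set. If this is wrong, it receives a bag that meets the target. For each point $u$ of this bag in turn, it simulates an optimal learner for $S_{d,k}$ with the hypotheses $R(u,h)$. It translates counterexamples into answers as follows.

From an NCE it picks a point $x\in R(u,h)$. In dimension $j$ it blames $j+$ if $x_j\ge u_j$, and $j-$ otherwise. For a PCE it picks, for each point of the bag, one side of $R(u,h)$ that this point violates, and it blames these at most $k$ sides.

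If $u$ lies in the target, then the target has the form $R(u,t)$ and all these answers are true for $t$. The learner abandons $u$ when the answers become contradictory or their number exceeds $LC(S_{d,k},n)$. It thus receives $O(LC(S_{d,k},n))$ counterexamples. The upper bound follows from Theorem 2.1 and Lemma 3.3.

For the lower bound let $m=\lfloor(n-1)/2\rfloor$ and $u=(m+1,\ldots,m+1)$. The environment considers only targets $R(u,t)$ where all coordinates of $t$ lie in $[m]$. If a hypothesis misses $u$, or contains a point outside $\{2,\ldots,2m\}^d$, then that point is a counterexample which excludes none of these targets.

Every other hypothesis has the form $R(u,h)$ with all coordinates of $h$ in $[m]$. The answer $A\in\mathcal N$ is then equivalent to the NCE that consists of the corresponding corner of $R(u,h)$. The answer $B\in\mathcal P$ is equivalent to the PCE that consists of the points $u\pm h_{j\pm}e_j$ for $j\pm\in B$. The adversary of Theorem 2.1 therefore forces $w(S_{d,k},m)-1$ counterexamples. ∎

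## 4 A Lower Bound from Orthogonal Representations

The exponents in Section 3 are integers, and they are attained by linear inequalities. We now construct schemes that allow the environment to impose arbitrary constraints on pairs of coordinates.

**Definition of the scheme $S(G)$:** Let $G$ be a graph on $[d]$ without isolated vertices. The searches are $1,\ldots,d,1',\ldots,d'$, and
$$\mathcal P=\{\{i,i'\}\mid i\in[d]\},\qquad \mathcal N=\{[d]\}\cup\{\{i,i',j,j'\}\mid ij\text{ is an edge of }G\}.$$

Thus $\mathcal C(S(G),n)$ is a class of rectangles in dimension $2d$, over bags of at most two points.

A *$(D,r)$-representation* of $G$ consists of integer $D\times r$ matrices $M_1,\ldots,M_d$ of rank $r$ such that $M_i^{\mathsf T}M_j=0$ whenever $i$ and $j$ are distinct and nonadjacent.

**Theorem 4.1** *If $G$ has a $(D,r)$-representation, then*
$$LC(S(G),n)\ge n^{d-D/r}e^{-O(\sqrt{\log n})}.$$

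To prove this we express the width as an extremal quantity. A *$G$-system* assigns a relation $E_{ij}\subseteq[n]^2$ to each edge $ij$. A *solution* is a vector $x\in[n]^d$ with $(x_i,x_j)\in E_{ij}$ for all edges. Let $m(G,n)$ be the largest possible number of coordinatewise minimal solutions of a $G$-system.

Consider a family of cones of $S(G)$, and let $V$ be the complement of its union. Let $g_i(a)$ be the least $a'$ such that the cones of type $\{i,i'\}$ do not exclude $(t_i,t_{i'})=(a,a')$, if there is such a value. If all $g_i(x_i)$ are defined, let $\hat x$ be the extension of $x\in[n]^d$ by $\hat x_{i'}=g_i(x_i)$.

**Lemma 4.2**

*a) If $t\in V$ and $x=t_{[d]}$, then $\hat x\le t$ and $\hat x\in V$.*

*b) $V_{[d]}$ has at most $m(G,n)$ minimal elements.*

*c) $m(G,n)\le w(S(G),n)\le\max(m(G,n),n^2)$.*

**Proof:**

a) By definition, $\hat x\le t$ and $\hat x$ avoids the given cones with types in $\mathcal P$. The other given cones are up-sets that miss $t$, so they miss $\hat x$.

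b) Put $(a,b)$ into $E_{ij}$ if $g_i(a)$ and $g_j(b)$ are defined and the cones of type $\{i,i',j,j'\}$ do not exclude $(a,g_i(a),b,g_j(b))$. By a), $V_{[d]}$ is the intersection of the solution set with the down-set that the cones of type $[d]$ leave. Its minimal elements are therefore minimal solutions.

c) By a), every minimal element of $V_{\{i,i',j,j'\}}$ has the form $(a,g_i(a),b,g_j(b))$, so there are at most $n^2$ of them. The set $V_{\{i,i'\}}$ has at most $n$ maximal elements. Together with b) this gives the upper bound.

Now let a $G$-system be given, and write $\bar a=n+1-a$. Define a closed set $V$ by requiring $t_{i'}\ge\bar t_i$ for all $i$, and
$$(t_i,t_{i'},t_j,t_{j'})\not\ge(a,\bar a,b,\bar b)$$
for all edges $ij$ and all $(a,b)\notin E_{ij}$.

If $t\in V$, then $(t_i,t_{i'},t_j,t_{j'})\ge(t_i,\bar t_i,t_j,\bar t_j)$, so $t_{[d]}$ is a solution. Conversely, $(x_i,\bar x_i)\ge(a,\bar a)$ holds only for $a=x_i$. Hence every solution $x$, extended by $\bar x_1,\ldots,\bar x_d$, lies in $V$. Thus $V_{[d]}$ is exactly the solution set. ∎

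**Lemma 4.3** *If $G$ has a $(D,r)$-representation, then $m(G,n)\ge n^{d-D/r}e^{-O(\sqrt{\log n})}$.*

**Proof:** Let $\ell=\lceil\sqrt{\log n}\,\rceil$ and $q=\lfloor n^{1/(r\ell)}\rfloor$. Let $Q$ be the set of $r\times\ell$ matrices with entries in $[q]$. Then
$$2^{-r\ell}n\le|Q|=q^{r\ell}\le n.$$
For $Y=(Y_1,\ldots,Y_d)\in Q^d$ write $Z_i=M_iY_i$. We use the entrywise inner product of matrices. Note that $\langle Z_i,Z_j\rangle=0$ whenever $i$ and $j$ are distinct and nonadjacent.

Classify the tuples $Y$ by the matrix $\sum_iZ_i$ and by all numbers $\langle Z_i,Z_j\rangle$. There are at most $(cq)^{D\ell}(c\ell q^2)^{d^2}$ classes, where $c$ depends only on the representation. Both $\ell$ and $\log q$ are $O(\sqrt{\log n})$. Hence the largest class $P$ satisfies
$$|P|\ge\frac{q^{r\ell d}}{(cq)^{D\ell}(c\ell q^2)^{d^2}}\ge n^{d-D/r}e^{-O(\sqrt{\log n})}.$$
Let $Z$ be the common value of $\sum_iZ_i$ on $P$. The numbers $\langle Z_i,Z\rangle=\sum_j\langle Z_i,Z_j\rangle$ are also constant on $P$.

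For an edge $ij$, let $E_{ij}$ consist of the pairs $(Y_i,Y_j)\in Q^2$ for which
$$\langle Z_i,Z_j\rangle,\quad\langle Z_i,Z_i\rangle,\quad\langle Z_j,Z_j\rangle,\quad\langle Z_i,Z\rangle,\quad\langle Z_j,Z\rangle$$
have the values that they have on $P$. Every member of $P$ is a solution. For an arbitrary solution consider the identity
$$\Big\|\sum_iZ_i-Z\Big\|^2=\sum_{i,j}\langle Z_i,Z_j\rangle-2\sum_i\langle Z_i,Z\rangle+\langle Z,Z\rangle.$$
Since $G$ has no isolated vertex, every term on the right has the same value as on $P$. On $P$ the left side vanishes. Thus *every* solution satisfies $\sum_iZ_i=Z$.

For the $i$-th variable, identify $Q$ with an initial segment of $[n]$ according to the lexicographic order of the matrices $M_iY_i$. This is possible because $M_i$ has rank $r$. The lexicographic order is compatible with addition. So if one solution lay coordinatewise below a different one, its sum would be lexicographically smaller, although both sums equal $Z$. Hence all solutions are minimal. ∎

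**Proof of Theorem 4.1:** Combine Lemma 4.3, Lemma 4.2 c) and Theorem 2.1. ∎

## 5 Schemes with Fractional Exponents

For $r\ge2$ and $d\ge2r$, let $G_{d,r}$ be the graph on $\mathbf Z_d$ in which two distinct vertices are adjacent if their cyclic distance is less than $r$.

**Theorem 5.1**

*a) For $r\ge2$ and $d\ge2r$,*
$$n^{d-d/r}e^{-O(\sqrt{\log n})}\le LC(S(G_{d,r}),n)\le O(n^{d-d/r}\log n).$$
*In particular, the pentagon $G_{5,2}$ gives the exponent $5/2$.*

*b) For all integers $r\ge2$ and $p\ge3r^2$ there is a graph $G$ with $LC(S(G),n)=n^{p/r+o(1)}$.*

The upper bound rests on the following estimate (compare [BKL]). We include a proof.

**Lemma 5.2** $m(G_{d,r},n)\le n^{d-d/r}$.

**Proof:** Let $n\ge2$, and let $X$ be a uniformly random minimal solution of a solvable $G_{d,r}$-system. Each $X_i$ is the least value compatible with the values at the neighbors of $i$. Hence it is a function of these values.

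For $A\subseteq\mathbf Z_d$ set $f(A)=|A|-H(X_A)/\log n$, where $H$ is Shannon entropy. The function $f$ is nonnegative, nondecreasing and supermodular. Furthermore
$$f(A\cup\{i\})=f(A)+1\quad\text{if }i\notin A\text{ and }A\text{ contains all neighbors of }i.\tag{1}$$
The number of minimal solutions is $n^{d-\Delta}$, where $\Delta=f(\mathbf Z_d)$. We have to show $\Delta\ge d/r$.

For $1\le\ell\le d-1$, let $f_\ell$ be the average of $f$ over the $d$ arcs of $\ell$ consecutive vertices. Supermodularity for two arcs shifted by one gives $f_{\ell-1}+f_{\ell+1}\ge2f_\ell$ for $2\le\ell\le d-2$. So this sequence is convex.

Suppose that $\ell\ge r-1$ and $d-1-\ell=jr$ for an integer $j\ge0$. The complement of an arc of length $\ell$ is an arc with $jr+1$ vertices. Take every $r$-th of these vertices, including both ends. Since $\ell+1\ge r$, this gives a set $J$ of $j+1$ pairwise nonadjacent vertices. By (1), $\Delta=f(\mathbf Z_d\setminus J)+j+1$. Monotonicity now gives
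$$f_\ell\le\Delta-1-\frac{d-1-\ell}{r}.\tag{2}$$

We have proved (2) for $\ell=d-1$ and for one $\ell\in\{r-1,\ldots,2r-2\}$. Its right side is affine in $\ell$. By convexity, (2) therefore holds for $\ell=2r-1$ as well.

An arc of length $2r-1$ contains all neighbors of its middle vertex, so $f_{2r-1}\ge1$ by (1). Consequently $\Delta\ge2+(d-2r)/r=d/r$. ∎

**Proof of Theorem 5.1:**

a) Let $M_i$ have the unit vectors $e_i,\ldots,e_{i+r-1}$ of $\mathbf Z^d$ as columns, with indices modulo $d$. Nonadjacent vertices use disjoint sets of unit vectors, so this is a $(d,r)$-representation. Theorem 4.1 gives the lower bound. Since $d-d/r\ge2$, the upper bound follows from Lemma 5.2, Lemma 4.2 c) and Theorem 2.1.

b) Choose $d\in\{2r,\ldots,3r-1\}$ with $d\equiv-p\pmod r$. Then $a=p/r-(d-d/r)$ is a positive integer. Let $G$ be the disjoint union of $G_{d,r}$ and $a$ single edges.

A solution is minimal exactly if it is minimal on each component. Hence $m$ is multiplicative over components, and for a single edge it equals $n$. By Lemmas 4.3 and 5.2, $m(G,n)=n^{p/r+o(1)}$. Now apply Lemma 4.2 c) and Theorem 2.1. ∎

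## 6 A Scheme whose Learning Complexity is not of the Order of a Power of n

We now take for $G$ the complete graph $K_d$.

**Theorem 6.1** *For every fixed $d\ge4$,*
$$LC(S(K_d),n)\ge n^{d-1}e^{-O(\sqrt{\log n})}\qquad\text{and}\qquad LC(S(K_d),n)=o(n^{d-1}).$$
*In particular, $LC(S(K_d),n)$ is not $\Theta(n^a\log^bn)$ for any real $a$ and any $b\ge0$.*

For $d=4$ there are eight searches. Each PCE blames two of them, and each NCE blames four.

The upper bound needs two lemmas. The first shows that there are only $o(n^{d-1})$ minimal solutions. We cannot show that this saving absorbs the factor $\log n$ in Theorem 2.1, and the second lemma allows the learner to avoid that factor.

We use two standard facts (see [KS]). A pair $(W,W')$ of disjoint vertex sets is *$\varepsilon$-regular* if its edge density differs by at most $\varepsilon$ from that of every pair of subsets of sizes at least $\varepsilon|W|$ and $\varepsilon|W'|$.

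*Regularity lemma.* For all $d$ and $\varepsilon>0$ there is a number $K$ with the following property. In every $d$-partite graph with classes of size $n$, each class can be partitioned into at most $K$ nonempty parts so that $\sum|W||W'|\le\varepsilon n^2$. The sum ranges over the pairs of parts from different classes that are not $\varepsilon$-regular.

*Embedding lemma.* For all $d$ and $0<\eta<1$ there is an $\varepsilon\in(0,\eta]$ with the following property. Let $W_1,\ldots,W_d$ be pairwise $\varepsilon$-regular with densities at least $\eta$. Let $T_i\subseteq W_i$ satisfy $|T_i|\ge\eta|W_i|$. Then there is a clique with one vertex in each $T_i$.

**Lemma 6.2** $m(K_d,n)=o(n^{d-1})$ *for every fixed $d\ge3$.*

**Proof:** View a $K_d$-system as a $d$-partite graph whose classes are copies of $[n]$. Its solutions are the $d$-cliques. Fix $0<\eta<1$, take $\varepsilon$ from the embedding lemma, and apply the regularity lemma.

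Call an edge *bad* if the pair of parts that it joins is not $\varepsilon$-regular or has density less than $\eta$. There are at most $d^2\eta n^2$ bad edges. In each part $W$, call the $\lceil\eta|W|\rceil$ smallest vertices *low*. There are at most $d(\eta n+K)$ low vertices.

Suppose that a solution $x$ has no bad edge and no low vertex. The $d$ parts that contain its vertices are then pairwise $\varepsilon$-regular with densities at least $\eta$. By the embedding lemma, their low vertices contain another solution. This solution is smaller than $x$ in every coordinate. Thus every minimal solution has a bad edge or a low vertex.

The minimal solutions form an antichain. Hence at most $n^{d-3}$ of them contain a given edge, and at most $n^{d-2}$ contain a given vertex. Their total number is at most
$$(d^2+d)\eta n^{d-1}+dKn^{d-2}.$$
Since $\eta$ was arbitrary and $K$ does not depend on $n$, the claim follows. ∎

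**Lemma 6.3** *Let $c=d\,2^{d-1}$, let $s$ be a positive integer, and let $W\subseteq[n]^d$ satisfy $|W|\ge2csn^{d-1}$. Then some $x\in W$ satisfies $|\{y\in W\mid y\ge x\}|\ge s^d$.*

**Proof:** The assumption implies $s\le n$. Cut each axis into $L=\lceil n/s\rceil\le2n/s$ intervals of length at most $s$. The resulting cells are indexed by $[L]^d$. They fall into at most $dL^{d-1}\le c(n/s)^{d-1}$ diagonals in the direction $(1,\ldots,1)$.

On each diagonal that meets $W$, take the first cell that meets $W$, and choose a point of $W$ in it. Together these first cells contain at most $csn^{d-1}$ points. At least $csn^{d-1}$ points of $W$ remain, and each of them lies above the point chosen on its diagonal. Some chosen point therefore lies below at least
$$\frac{csn^{d-1}}{c(n/s)^{d-1}}=s^d$$
of them. ∎

**Proof of Theorem 6.1:** The matrices $M_i=(1)$ form a $(1,1)$-representation of $K_d$. Theorem 4.1 gives the lower bound.

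For the upper bound we use the following learner. Let $V$ be the complement of the cones excluded so far, and let $W=V_{[d]}$. The learner chooses $x\in W$ so that $|\{y\in W\mid y\ge x\}|$ is as large as possible, and it proposes $\hat x$. By Lemma 4.2 a), every hypothesis lies in the current set $V$. We count the answers by type.

An answer $\{i,i'\}$ permanently excludes the pair of values that $\hat x$ has at $i$ and $i'$. There are at most $dn^2$ such answers.

An answer $\{i,i',j,j'\}$ excludes every $t\in V$ with $t_i=x_i$ and $t_j=x_j$, because such a $t$ has $t_{i'}\ge g_i(x_i)$ and $t_{j'}\ge g_j(x_j)$. There are at most $\binom d2n^2$ such answers.

It remains to count the answers of type $[d]$, which we call *global*. A global answer removes from $W$ all points $y\ge x$, and no answer enlarges $W$. Fix $\gamma=2^{-a}$ for a positive integer $a$. By Lemma 6.2 we have $m(K_d,n)\le\gamma n^{d-1}$ for all large $n$. We divide the learning process into three phases.

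*Phase 1: $|W|\ge2cn^{d-1}/\gamma$.* Let $s\ge1/\gamma$ be a power of two. While
$$2csn^{d-1}\le|W|<4csn^{d-1},$$
each global answer removes at least $s^d$ points, by Lemma 6.3. This happens at most $4c(n/s)^{d-1}$ times. Summing over $s$ gives at most $8c\gamma n^{d-1}$ global answers.

*Phase 2: $\gamma n^{d-1}<|W|<2cn^{d-1}/\gamma$.* By Lemma 4.2 b), $W$ has at most $\gamma n^{d-1}$ minimal elements. Every point of $W$ lies above one of them. Each global answer therefore removes at least a fraction $1/(\gamma n^{d-1})$ of $W$. This phase has at most $1+\gamma n^{d-1}\ln(2c/\gamma^2)$ global answers.

*Phase 3: $|W|\le\gamma n^{d-1}$.* Each global answer removes at least the point $x$. There are at most $\gamma n^{d-1}$ of them.

Since $d\ge4$, the $O(n^2)$ answers of the other types are negligible. We obtain
$$\limsup_{n\to\infty}\frac{LC(S(K_d),n)}{n^{d-1}}\le\gamma\left(8c+1+\ln\frac{2c}{\gamma^2}\right).$$
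The right side tends to $0$ with $\gamma$. ∎

## 7 Open Problems

The bounds in Theorems 3.1 and 3.2 differ by a factor $O(\log n)$. This factor is needed when the exponent is $0$. We do not know whether it can always be removed when the exponent is positive.

For the graphs of Sections 5 and 6, Lemma 4.3 gives the correct exponent of $m(G,n)$. It is open whether optimizing over all representations does so for every graph. More generally, we do not know whether $\log LC(S,n)/\log n$ converges for every blame scheme, or whether its limit can be irrational.

Finally, Theorem 6.1 leaves open how fast $LC(S(K_4),n)/n^3$ tends to $0$. A similar gap is still open for the problem of Ruzsa and Szemerédi.
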